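\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\reach}{\textnormal{\textsc{Reach}}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Reachability Is in P or NP-Complete for Sums of Neural Network Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reachability in neural networks can be shown to be NP-hard by adding up copies of a few small subnetworks, called gadgets. We ask which gadgets make the problem hard, and we answer this for every finite set of ReLU gadgets, of any depth and input dimension. Deciding whether a sum of such gadgets can meet an upper bound on a box of inputs is in P if the gadgets are all increasing, all decreasing, all convex or all submodular. It is NP-complete in every other case. The main step is an exact polynomial-time algorithm for minimising sums of continuous piecewise linear submodular functions from a fixed finite set. Earlier algorithms for this task are approximate or need homogeneous functions. We also obtain complete classifications for two-sided output specifications and for several outputs.
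\end{abstract}

\section{Introduction}

A neural network that takes part in safety-critical decisions should come with a guarantee that certain outputs cannot occur. The computational task behind such a guarantee is the reachability problem: given a network and specifications of its inputs and outputs, decide whether some admissible input produces an admissible output.

This problem is NP-complete for networks with ReLU and identity nodes. The reduction proposed by Katz et al.\ \cite{Katz} assembles a network from a few small subnetworks, called gadgets. S\"alzer and Lange \cite{SL21,SL22} noticed that the gadget $\ReLU(\epsilon-x)+\ReLU(x-1+\epsilon)$, which was meant to force Boolean inputs, fails to do so. They replaced it and went on to prove hardness for one hidden layer and one output. Up to a sign and a constant, their instances ask whether
\begin{equation}\label{eq:sl}
\sum_i \min(x_i,1-x_i)+\sum_j \ReLU(1-l_{j1}-l_{j2}-l_{j3})\le 0
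\end{equation}
has a solution in $[0,1]^n$, where each $l_{jp}$ is some $x_i$ or $1-x_i$.

So one plausible gadget fails and a similar one works. This raises the question of \emph{which sets of gadgets give a hard problem}. We study it for networks of the shape (\ref{eq:sl}), in which gadgets from a fixed set read the inputs and their outputs are added. The gadgets themselves may be arbitrary networks.

Later work has restricted networks in other ways. Wurm \cite{Wurm} varies the activation function. Hardness persists for one hidden layer on any input set with non-empty interior \cite{FGS}, for networks of constant width \cite{BCCW}, and under random perturbation of the parameters \cite{Sol}. The problem is also W[1]-hard in the input dimension \cite{FGHS}. On the positive side, monotone networks and convex networks \cite{AXK} are easy to minimise.

Our question is closer to Schaefer's classification of satisfiability problems \cite{Schaefer} and to its analogues for valued constraints over finite domains \cite{CCJK,TZ}. These suggest submodularity as a further source of tractability. Over the reals, however, the known results do not give a decision procedure in polynomial time. The algorithms of Bach \cite{Bach} and of Axelrod et al.\ \cite{ALS} minimise continuous submodular functions up to an error $\epsilon$ in time polynomial in $1/\epsilon$, whereas reachability needs an exponentially small error. The closest work is that of Bodirsky, Mamino and Viola \cite{BMV18,BMV22}. They minimise sums of submodular functions exactly, provided that these are piecewise linear \emph{homogeneous}, meaning definable from order, constants and scalar multiplication without addition. This permits discontinuities, but it excludes single nodes such as $\ReLU(x-y+1)$ or $-\ReLU(x+y)$. Their method restricts each variable in advance to polynomially many candidate values. In the presence of biases, the natural candidates include all subset sums of the biases. To our knowledge, no polynomial-time algorithm was known for general continuous piecewise linear submodular cost functions.

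We give such an algorithm in Sec.~\ref{sec:sub}. It rests on a geometric observation. Two almost optimal points on the same concave crease of a submodular gadget must nearly agree in every coordinate that occurs in the equation of the crease. The non-convexity that matters is therefore confined to a few short windows at each scale, and these can be found adaptively. Several of the other ingredients are borrowed. Splitting input intervals is common in verification \cite{Bunel}. Hoppe and Tardos \cite{HT} minimise a submodular function whose values are optima of linear programs. Shrinking a lattice by collecting implications goes back to strongly polynomial submodular minimisation \cite{IFF}.

In Sec.~\ref{sec:hard} we show that every set of gadgets outside the four classes named in the abstract leads to NP-hardness. We then extend the classification to two-sided specifications and to several outputs. Sec.~\ref{sec:concl} lists some remaining questions.

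\section{Preliminaries}\label{sec:prelim}

A \emph{neural network} (NN) is a layered feed-forward network with rational weights and biases, written in binary, whose activations are the identity or $\ReLU(x)=\max(0,x)$. We identify an NN with the function it computes. Following \cite{SL21}, a specification is \emph{simple} if it is a conjunction of non-strict rational bounds on single variables.

\begin{definition}
A \emph{gadget} is an NN with one output. For a set $\Gamma$ of gadgets, a \emph{$\Gamma$-network} is an NN of the form
\[
N(x)=\sum_{e=1}^{r} c_e\, g_e(y_e(x)),\qquad y_e(x)_p=\lambda_{ep}\,x_{i(e,p)}+b_{ep},
\]
where $x\in\R^n$, $g_e\in\Gamma$, $c_e,\lambda_{ep}\in\Q^{>0}$ and $b_{ep}\in\Q$. We call $e$ a \emph{term} and $(e,p)$ a \emph{port}. This port \emph{reads} the input $x_{i(e,p)}$.
\end{definition}

The connecting weights are positive, so negations have to be part of the gadgets, as they are in (\ref{eq:sl}). Several ports of one term may read the same input.

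\begin{definition}
The problem $\reach(\Gamma)$ is the following: given a $\Gamma$-network $N$ and simple specifications $\varphi_{\mathrm{in}},\varphi_{\mathrm{out}}$, is there an $x\in\R^n$ that satisfies $\varphi_{\mathrm{in}}$ such that $N(x)$ satisfies $\varphi_{\mathrm{out}}$? The problem $\reach^{\le}(\Gamma)$ is the special case in which $\varphi_{\mathrm{out}}$ is an upper bound.
\end{definition}

Both problems are in NP \cite{SL21}. We write $y\wedge y'$ and $y\vee y'$ for the coordinatewise minimum and maximum.

\begin{definition}
A function $g$ is \emph{submodular} if
\[
\gap_g(y,y'):=g(y)+g(y')-g(y\wedge y')-g(y\vee y')\ge 0
\]
for all $y,y'$, and \emph{supermodular} if $-g$ is submodular. It is \emph{increasing} if $y\le y'$ implies $g(y)\le g(y')$, and \emph{decreasing} if $-g$ is increasing. A set of gadgets has a property if all its members have it.
\end{definition}

Every gadget with one input is submodular. Further examples are $\ReLU(y_1-y_2)$, $-\ReLU(y_1+\dots+y_k)$ and $\min(1,\max(y_1,y_2)+y_3)$. A function on $\R^k$ is submodular iff all its restrictions to two coordinates are \cite{Topkis}.

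For each gadget $g:\R^k\to\R$ we fix a finite arrangement of rational hyperplanes such that $g$ is affine on each of its closed full-dimensional \emph{cells}. If two cells share a face of dimension $k-1$, then on their union $g$ has the form $\ell(y)\pm\ReLU(a\cdot y-\beta)$, where $\ell$ is affine and $a\cdot y=\beta$ on the face. This union is a neighbourhood of the relative interior of the face.

\begin{definition}
Such a closed face $\Phi$ is a \emph{fold} of $g$ if the sign is negative and $a\ne0$. We then write $a_\Phi$ and $\beta_\Phi$ for $a$ and $\beta$. A number $\kappa\ge1$ is a \emph{slope bound} for $g$ if $|g(y)-g(y')|\le\kappa\|y-y'\|_1$ for all $y,y'$, and each non-zero entry of each $a_\Phi$ has absolute value in $[1/\kappa,\kappa]$.
\end{definition}

Choosing one cell for each term turns a reachability instance into a linear program of polynomial size. Hence a positive instance has a solution of polynomial size, cf.\ \cite[Cor.~3.4]{SL22}. We may therefore assume that $\varphi_{\mathrm{in}}$ describes a non-empty bounded box $B$. For the same reason,
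\[
N^*:=\min_{x\in B}N(x)
\]
is a rational number whose denominator is at most a known number $D$ of polynomial bit length.

Besides linear programming we use one algorithmic result.

\begin{proposition}[{\cite[Sec.~10.3]{GLS}, \cite{Schrijver}}]\label{prop:sfm}
Let $\mathcal D$ be the family of subsets of a finite set $E$ that satisfy given conditions of the forms ``contains $a$'', ``omits $a$'' and ``if it contains $a$, then it contains $b$''. A submodular function $\mathcal D\to\Q$, given by an oracle for its values on $\mathcal D$, can be minimised in time polynomial in $|E|$ and in a bound on the bit length of these values.
\end{proposition}

\section{Reachability Is in P for Submodular Gadgets}\label{sec:sub}

We divide $B$ into a grid of smaller boxes. There are exponentially many of them, but the minimum of $N$ on a box is a submodular function of the position of the box. To apply Prop.~\ref{prop:sfm} we have to evaluate this function, which is a problem of the kind we started with. We will evaluate a slightly perturbed function by linear programming, and halve one grid interval whenever this fails. The main point is that there are only polynomially many failures.

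\subsection{The Geometry of Folds}

The first lemma holds for all gadgets. It says that folds are the only obstacle to convexity.

\begin{lemma}\label{lem:convex}
Let $g$ be a gadget, let $C\subseteq\R^k$ be convex, and let $\mathcal A$ be the set of folds that meet $C$. Then $g(y)+\sum_{\Phi\in\mathcal A}\ReLU(a_\Phi\cdot y-\beta_\Phi)$ is convex on $C$.
\end{lemma}
\begin{proof}
Folds are closed, so a segment in $C$ has an open convex neighbourhood $O\subseteq\R^k$ that meets no fold outside $\mathcal A$. A generic segment in $O$ passes from cell to cell through relative interiors of $(k-1)$-dimensional faces. Along it, the slope of $g$ drops only at folds, and there the slope of the corresponding added term rises by the same amount. So the sum is convex on generic segments in $O$, and by continuity on all of them. \qed
\end{proof}

The second lemma says that a submodular gadget is strictly submodular along a fold, by an amount linear in the distance.

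\begin{lemma}\label{lem:fold}
Let $\Phi$ be a fold of a submodular gadget $g$. Then $a=a_\Phi$ can be chosen non-negative, and for all $y,y'\in\Phi$ and all $p$ we have
\[
\gap_g(y,y')\ge a_p\,|y_p-y'_p|.
\]
\end{lemma}
\begin{proof}
Suppose that $a_p>0>a_q$. Take a point in the relative interior of $\Phi$ and a small $t>0$. Raising its $p$-th coordinate by $t/a_p$, or its $q$-th coordinate by $t/|a_q|$, gives two points with gap $-t$. This is impossible, so the non-zero entries of $a$ have one sign. Since $\ReLU(h)=\ReLU(-h)+h$, we can take $a\ge0$.

By continuity it suffices to prove the inequality for $y,y'$ in the relative interior of $\Phi$. Let $d=y-(y\wedge y')$ and $d'=y'-(y\wedge y')$. Both points lie on $\Phi$, so $a\cdot d=a\cdot d'=:\alpha$. The number $|y_p-y_p'|$ equals $d_p$ or $d'_p$, and hence $\alpha\ge a_p|y_p-y'_p|$. The vectors $d,d'$ are non-negative and have disjoint supports. Therefore
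\[
G(s,t)=g\bigl((y\wedge y')+sd+td'\bigr)
\]
is submodular on $[0,1]^2$.

Cut $[0,1]^2$ into $m^2$ equal squares, and assign to each the gap of $G$ at its upper left and lower right corners. These numbers are non-negative, and their sum telescopes to $\gap_g(y,y')$. The diagonal $s+t=1$ corresponds to the segment from $y$ to $y'$. Near it, $G$ is an affine function minus $\alpha\ReLU(s+t-1)$. For large $m$, each of the $m$ squares along this diagonal thus contributes $\alpha/m$. Hence $\gap_g(y,y')\ge\alpha$. \qed
\end{proof}

\subsection{Evaluating a Single Box}

For the rest of this section let $N$ be built from submodular gadgets with slope bound $\kappa$, and let all $a_\Phi$ be non-negative. Let $M$ be the maximum of $\lceil\kappa\rceil$, $n$, the number of ports, and the number of pairs $(e,\Phi)$ in which $\Phi$ is a fold of $g_e$.

A \emph{grid} divides the $i$-th side of $B$ into consecutive closed intervals $I_{i,1},\dots,I_{i,m_i}$, for each $i$. Its boxes $Q_j=\prod_i I_{i,j_i}$ are indexed by the lattice $J=\prod_i\{1,\dots,m_i\}$. The \emph{size} of the grid is the total bit length of the endpoints of its intervals.

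\begin{definition}
Let $j\in J$ and $\epsilon>0$. The \emph{load} of a port $(e,p)$ that reads $x_i$ is $c_e\lambda_{ep}$ times the length of $I_{i,j_i}$. The port is \emph{frozen} if its load is at most $\epsilon$, and \emph{free} otherwise. For $x\in Q_j$, let $\hat y_e(x)$ be defined like $y_e(x)$, except that frozen ports read the left endpoint of $I_{i,j_i}$ in place of $x_i$. We put
\[
v_j(x)=\sum_e c_e\,g_e(\hat y_e(x)),\qquad F(j)=\min_{Q_j}N,\qquad F_\epsilon(j)=\min_{Q_j}v_j.
\]
\end{definition}

Freezing is done for each port separately because the weights of different ports can differ by exponential factors. It changes the values only slightly, and it preserves submodularity exactly.

\begin{lemma}\label{lem:freeze}
The functions $F$ and $F_\epsilon$ are submodular on $J$. Moreover, $|N-v_j|\le M^2\epsilon$ on $Q_j$, and hence $|F-F_\epsilon|\le M^2\epsilon$.
\end{lemma}
\begin{proof}
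Let $x\in Q_j$ and $x'\in Q_{j'}$. If $j_i<j'_i$ then $x_i\le x'_i$. So for each $i$ the pairs $(j_i,x_i)$ and $(j'_i,x'_i)$ are comparable in the product order. In particular, $x\wedge x'\in Q_{j\wedge j'}$ and $x\vee x'\in Q_{j\vee j'}$. The value read by a port, frozen or not, is an increasing function of the pair $(j_i,x_i)$. It therefore commutes with taking the smaller or the larger of the two pairs. Submodularity of the gadgets gives
\[
v_j(x)+v_{j'}(x')\ge v_{j\wedge j'}(x\wedge x')+v_{j\vee j'}(x\vee x').
\]
Taking minimisers for $x$ and $x'$ proves the claim for $F_\epsilon$. The argument for $F$ is the same without freezing. Finally, freezing one port changes the output by at most $\kappa\epsilon$. \qed
\end{proof}

\begin{lemma}\label{lem:eval}
Given a grid, $j\in J$ and a rational $\epsilon>0$, one can in polynomial time either compute $F_\epsilon(j)$ or find an \emph{obstruction}. An obstruction consists of a free port $(e,p)$ with load $\rho$, a fold $\Phi$ of $g_e$ with $a_{\Phi,p}>0$, and a point $z\in Q_j$ such that
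\[
\hat y_e(z)\in\Phi\qquad\text{and}\qquad v_j(z)\le F_\epsilon(j)+2M^3\rho.
\]
\end{lemma}
\begin{proof}
We maintain a polytope $C\subseteq Q_j$ that contains all minimisers of $v_j$, starting with $C=Q_j$. Let $\mathcal A(C)$ be the set of pairs $(e,\Phi)$ such that $\hat y_e(C)$ meets the fold $\Phi$ of $g_e$. Put
\begin{align*}
\bar v(x)&=v_j(x)+\sum_{(e,\Phi)\in\mathcal A(C)}c_e\ReLU\bigl(a_\Phi\cdot\hat y_e(x)-\beta_\Phi\bigr),\\
W&=\sum_{(e,\Phi)\in\mathcal A(C)}\ \sum_{p:\ (e,p)\text{ free}}a_{\Phi,p}\cdot\operatorname{load}(e,p).
\end{align*}
The maps $\hat y_e$ are affine, so $\bar v$ is convex on $C$ by Lem.~\ref{lem:convex}. The argument of each added ReLU vanishes somewhere in $Q_j$. Hence $v_j\le\bar v\le v_j+W$ on $Q_j$. We compute $\mu=\min_C\bar v$, which satisfies $F_\epsilon(j)\le\mu\le F_\epsilon(j)+W$.

If $W=0$ we return $\mu$. Otherwise let $C'=\{x\in C:\bar v(x)\le\mu+W\}$. This polytope still contains all minimisers of $v_j$, and $v_j\le F_\epsilon(j)+2W$ on it. If $\mathcal A(C')$ is a proper subset of $\mathcal A(C)$, we repeat the step with $C'$. This happens at most $M$ times.

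Suppose that $\mathcal A(C')=\mathcal A(C)$. Among the triples $(e,\Phi,p)$ that make a positive contribution to $W$, choose one with the largest load $\rho$. There are at most $M^2$ triples and $a_{\Phi,p}\le M$, so $W\le M^3\rho$. Since $(e,\Phi)\in\mathcal A(C')$, there is a $z\in C'$ with $\hat y_e(z)\in\Phi$. This is an obstruction.

It remains to see that each step is a matter of linear programming. The part of $\bar v$ that belongs to a term $e$ is convex on $C$ and has one affine piece for each cell of $g_e$. The cells whose preimages meet $C$ in dimension $\dim C$ cover $C$, and their pieces are minorants on $C$ by convexity. So on $C$ this part is the maximum of those pieces that are minorants. Whether a piece is a minorant can be tested with one linear program per cell. With one auxiliary variable per term, $\mu$ is now the optimum of a linear program, and $C'$ arises from $C$ by adding polynomially many inequalities. The set $\mathcal A(C')$ and the point $z$ come from feasibility tests.

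The computed optima enter later programs only on the right-hand side. By Cramer's rule, each step multiplies the common denominator of the right-hand sides by a number of polynomial bit length. All numbers therefore keep polynomial size. \qed
\end{proof}

\subsection{Minimising over All Boxes}

The algorithm starts with the grid whose only box is $B$. On the current grid it makes a \emph{pass}, which is a sequence of rounds with parameters $U=U_0,U_0/2,U_0/4,\dots$ Here $U_0$ is $1$ plus $M$ times the sum of all loads for the box $B$, so that $N\le N^*+U_0$ on $B$. The round with parameter $U$ uses
\[
\delta=\frac{U}{8n^2}\qquad\text{and}\qquad\epsilon=\frac{\delta}{M^2}.
\]
The pass ends after the first round with $\delta<1/(2D^2)$. It maintains a sublattice $L\subseteq J$, which is initially $J$.

A \emph{quadrant} is a set $\{j\in J: j_i\ge s,\ j_h\le t\}$ with $1\le s\le m_i$ and $1\le t\le m_h$, where $i=h$ is allowed. A round consists of two steps.
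\begin{enumerate}
\item For each quadrant $R$, compute $\mu_R=\min_{L\cap R}F_\epsilon$, where $\min\emptyset=\infty$. Let $\mu$ be the least of these values, that is, $\mu=\min_L F_\epsilon$.
\item Remove from $L$ every quadrant $R$ with $\mu_R>\mu+2\delta$.
\end{enumerate}
If $j$ is identified with the set $\{(i,s):1\le s\le j_i\}$, then both lying in a quadrant and lying outside it are expressed by conditions as in Prop.~\ref{prop:sfm}. So $L$ remains a lattice, and Step~1 can be carried out with Prop.~\ref{prop:sfm}, using Lem.~\ref{lem:eval} as the oracle. Only indices in $L$ are queried.

If a query $j$ produces an obstruction whose port reads $x_i$, the pass is abandoned. We then \emph{bisect} the interval $I_{i,j_i}$ and begin a new pass on the refined grid, with $U=U_0$ and $L=J$.

\begin{lemma}\label{lem:inv}
At the start of the round with parameter $U$, the lattice $L$ contains all minimisers of $F$, and $F\le N^*+U$ on $L$. If the round is completed, then $|\mu-N^*|\le\delta$.
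\end{lemma}
\begin{proof}
The first statement holds for $U=U_0$. Suppose that it holds for $U$ and that the round is completed. We have $\min F=N^*$ and $|F-F_\epsilon|\le\delta$, so $|\mu-N^*|\le\delta$. A quadrant $R$ that contains a minimiser of $F$ has $\mu_R\le N^*+\delta\le\mu+2\delta$ and is not removed.

Let $j$ remain in $L$. Then no quadrant containing $j$ was removed. So for all $i,h$ there is an index $j^{ih}\in J$ with
\[
j^{ih}_i\ge j_i,\qquad j^{ih}_h\le j_h,\qquad F(j^{ih})\le\mu+3\delta\le N^*+4\delta.
\]
For fixed $i$, the index $\bigwedge_h j^{ih}$ is at most $j$ and agrees with $j$ in coordinate $i$. Hence $j=\bigvee_i\bigwedge_h j^{ih}$. The function $F-N^*$ is non-negative and submodular, so its value at a meet or a join is at most the sum of its values at the two arguments. It follows that $F(j)-N^*\le 4n^2\delta=U/2$. \qed
\end{proof}

The oracle is thus only asked about boxes that contain a point within $U$ of the optimum. This is what allows us to apply Lem.~\ref{lem:fold}.

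\begin{lemma}\label{lem:count}
Let $\epsilon_0$ be the value of $\epsilon$ in the last round of a complete pass. The total number of bisections, over all passes, is $O\bigl(M^7\log(U_0/\epsilon_0)\bigr)$.
\end{lemma}
\begin{proof}
Consider an obstruction with point $z$ and load $\rho$, found for a query $j$. Its port is free, so $\rho>\epsilon$. We also have $\delta=M^2\epsilon$ and $U\le8M^4\epsilon$. Lem.~\ref{lem:freeze}, \ref{lem:eval} and \ref{lem:inv} give
\begin{equation}\label{eq:low}
N(z)\le F(j)+2\delta+2M^3\rho\le N^*+U+2\delta+2M^3\rho\le N^*+12M^4\rho.
\end{equation}

Label the obstruction with $(e,\Phi,p,\rho)$. The possible loads of a port differ by powers of two, and $\epsilon_0<\rho\le U_0$. So there are $O(M^2\log(U_0/\epsilon_0))$ labels. A label determines the input $x_i$ that is read and the length $s=\rho/(c_e\lambda_{ep})$ of the interval that is bisected.

Take two obstructions with the same label and with points $z,z'$. They may belong to different grids and to different values of $\epsilon$. Let $y=y_e(z)$ and $y'=y_e(z')$, and let $\hat y,\hat y'\in\Phi$ be the respective frozen versions. The gap of $N$ at $z,z'$ is the sum of the non-negative gaps of its terms, and both $z\wedge z'$ and $z\vee z'$ lie in $B$. With (\ref{eq:low}) we get
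\[
c_e\gap_{g_e}(y,y')\le\gap_N(z,z')\le N(z)+N(z')-2N^*\le24M^4\rho.
\]
In both obstructions, frozen ports have load below $\rho$. Hence $c_e\|y-\hat y\|_1$ and $c_e\|y'-\hat y'\|_1$ are at most $M\rho$. Passing from $y,y'$ to $\hat y,\hat y'$ therefore changes each of the four summands of $c_e\gap_{g_e}$ by at most $2M^2\rho$, and so
\[
c_e\gap_{g_e}(\hat y,\hat y')\le32M^4\rho.
\]
On the other hand, the port $(e,p)$ is free in both obstructions, and $a_{\Phi,p}\ge1/M$. Lem.~\ref{lem:fold} yields
\[
c_e\gap_{g_e}(\hat y,\hat y')\ge\frac{c_e\lambda_{ep}\,|z_i-z'_i|}{M}=\frac{\rho\,|z_i-z'_i|}{Ms}.
\]
Consequently $|z_i-z'_i|\le32M^5s$.

All intervals that are bisected under one label thus meet a common window of length $32M^5s$. They have length $s$ and arise by repeated halving of the same side of $B$, so their interiors are disjoint. No interval is bisected twice. Each label therefore occurs at most $32M^5+2$ times. \qed
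\end{proof}

We can now prove the main statement of this section.

\begin{theorem}\label{thm:sub}
Let $N$ be a $\Gamma$-network whose gadgets are submodular, have slope bound $\kappa$, and are given by their cells and affine pieces. The minimum of $N$ on a rational box can be computed exactly in time polynomial in $\kappa$ and the length of the input. In particular, $\reach^{\le}(\Gamma)$ is in P for every finite submodular $\Gamma$.
\end{theorem}
\begin{proof}
The number $\log(U_0/\epsilon_0)$ is polynomially bounded. By Lem.~\ref{lem:count}, so are the number of passes and the number of grid intervals. An interval is only bisected while some port has load above $\epsilon_0$ on it, so the endpoints have polynomial bit length. Each pass has polynomially many rounds and quadrants, and it takes polynomial time by Prop.~\ref{prop:sfm} and Lem.~\ref{lem:eval}.

The last pass is completed. By Lem.~\ref{lem:inv} it yields a number $\mu$ with $|\mu-N^*|<1/(2D^2)$. As $N^*$ has denominator at most $D$, it can be recovered from $\mu$ by continued fractions. For a fixed finite $\Gamma$, the cells and $\kappa$ are constants. \qed
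\end{proof}

The proof uses nothing about a gadget except its cells and pieces. It therefore shows that the valued constraint satisfaction problem is in P for every finite set of continuous submodular piecewise linear cost functions with rational coefficients. It also covers some networks of unbounded fan-in.

\begin{corollary}
Let $N(x)=\ell(x)+\sum_j c_j\ReLU(w_j\cdot x+b_j)$, where $\ell$ is affine, the $c_j$ have arbitrary signs, and $c_jw_{jp}w_{jq}\le0$ for all $j$ and all $p\ne q$. Then the minimum of $N$ on a box can be computed in polynomial time.
\end{corollary}
\begin{proof}
A node with $c_j>0$ has at most one positive and at most one negative weight. The weights of a node with $c_j<0$ have one sign. Using $\ReLU(h)=\ReLU(-h)+h$, we can write $N$, up to a constant, with the gadgets $y$, $-y$, $\ReLU(y)$, $\ReLU(y_1-y_2)$ and $-\ReLU(y_1+\dots+y_k)$ for $k\le n$. Each is submodular, has at most two cells, and has slope bound $1$. \qed
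\end{proof}

\section{NP-Hardness Holds in All Remaining Cases}\label{sec:hard}

\subsection{Networks with One Output}

We say that $\Gamma$ \emph{realises} a function on $[0,1]^n$ if some $\Gamma$-network computes it up to an additive constant, when given one further input that is fixed to $0$. A port that reads this input can be set to any rational value through its bias. Realisable functions are closed under positive rational combinations and renaming of variables. Each property that $\Gamma$ lacks provides one component of a reduction, much as for Boolean valued constraints \cite{CCJK}.

\begin{lemma}\label{lem:real}
Let $\Gamma$ be a set of gadgets.
\begin{enumerate}
\item If $\Gamma$ is not decreasing, it realises $x$. If it is not increasing, it realises $-x$.
\item If $\Gamma$ is not convex, it realises $\alpha x+\min(x,1-x)$ for some $\alpha\in\Q$.
\item If $\Gamma$ is not submodular, it realises a function $h$ with $h(0,0)+h(1,1)-h(0,1)-h(1,0)=1$.
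\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_p$ denote the $p$-th unit vector.

A gadget $g$ that is not decreasing has a positive partial derivative, say in direction $u_p$, at some rational interior point $y$ of a cell. For small rational $\lambda>0$, the function $g(y+\lambda xu_p)$ is affine on $[0,1]$ with positive slope. Scaling it gives $x$. The argument for $-x$ is symmetric.

A gadget $g$ that is not convex has a fold $\Phi$ by Lem.~\ref{lem:convex}. Take a rational point $y$ in its relative interior and an index $p$ with $a_{\Phi,p}\ne0$. For small rational $\lambda>0$, the function $g(y+\lambda(x-\frac12)u_p)$ on $[0,1]$ is an affine function plus a positive multiple of $\min(x,1-x)$.

A gadget $g$ that is not submodular violates the defining inequality at the corners of a rectangle in two coordinates $p\ne q$. By continuity we can take the corners to be rational. Then a positive multiple of $g(y+\lambda xu_p+\lambda'x'u_q)$ has the required property, where $y$ is the least corner and $\lambda,\lambda'$ are the side lengths. \qed
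\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of gadgets. If $\Gamma$ is increasing, decreasing, convex or submodular, then $\reach^{\le}(\Gamma)$ is in P. Otherwise it is NP-complete.
\end{theorem}
\begin{proof}
In the first two cases the minimum is attained at the least or the greatest corner of $B$. A convex gadget is the maximum of its affine pieces, so the third case is a linear program. The fourth case is Thm.~\ref{thm:sub}.

Suppose that none of these cases applies. By Lem.~\ref{lem:real}, $\Gamma$ realises all linear functions. By adding linear functions to the other two components, it also realises $\min(x,1-x)$ and a function $h$ with $h(x,x')=xx'$ on $\{0,1\}^2$. Let $K$ be an integer Lipschitz constant of $h$ in each variable. For a graph $G=(V,E)$ consider the realisable function
\[
-\sum_{v\in V}x_v+\sum_{uv\in E}h(x_u,x_v)+(1+K|V|)\sum_{v\in V}\min(x_v,1-x_v)
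\]
on $[0,1]^V$. Moving $x_v$ to a nearest integer changes the first two sums by at most $(1+K|V|)\min(x_v,1-x_v)$ in total, and it lowers the last summand by exactly this amount. So the minimum is attained on $\{0,1\}^V$.

There the function equals $-\sum_vx_v+\sum_{uv\in E}x_ux_v$. If both ends of an edge have value $1$, resetting one of them does not increase the function. Hence the minimum is minus the independence number of $G$, and we have a polynomial reduction from \textsc{Independent Set}. \qed
\end{proof}

This accounts for the two gadgets from the introduction. The clause gadgets in (\ref{eq:sl}) are convex and not submodular. The original gadget of Katz et al.\ is convex as well, so adding it leaves $\reach^{\le}$ in P. The replacement $\min(x,1-x)$ is neither convex nor increasing nor decreasing, so adding it rules out all four cases.

\begin{corollary}
Let $\Gamma$ be a finite set of gadgets. Then $\reach(\Gamma)$ is in P if $\Gamma$ is
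\begin{enumerate}
\item increasing, or
\item decreasing, or
\item convex and supermodular, or
\item concave and submodular, or
\item submodular and supermodular.
\end{enumerate}
Otherwise it is NP-complete.
\end{corollary}
\begin{proof}
Let $-\Gamma=\{-g:g\in\Gamma\}$. The list says exactly that both $\Gamma$ and $-\Gamma$ fall under one of the four cases of Thm.~\ref{thm:main}. Here we use that a set which is convex and concave is affine, and so belongs to the last item. In the listed cases we can compute both endpoints of the interval $N(B)$ and compare them with $\varphi_{\mathrm{out}}$. In all other cases $\reach^{\le}(\Gamma)$ or $\reach^{\le}(-\Gamma)$ is NP-hard, and both reduce to $\reach(\Gamma)$. \qed
\end{proof}

\subsection{Networks with Several Outputs}

For $m\ge2$, let $\reach_m(\Gamma)$ and $\reach_m^{\le}(\Gamma)$ be the corresponding problems for $m$ outputs, each computed by a $\Gamma$-network on the same inputs. Submodularity no longer helps once there is a second output.

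\begin{theorem}
Let $\Gamma$ be a finite set of gadgets and let $m\ge2$.
\begin{enumerate}
\item $\reach_m^{\le}(\Gamma)$ is in P if $\Gamma$ is increasing, decreasing or convex, and NP-complete otherwise.
\item $\reach_m(\Gamma)$ is in P if $\Gamma$ is affine, and NP-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The tractable cases are again solved at a corner of $B$ or by linear programming. For hardness, take a \textsc{Subset Sum} instance with positive integers $s_1,\dots,s_n$ and target $t$. We let $x$ range over $[0,1]^n$ and constrain only two outputs.

In the first part, Lem.~\ref{lem:real} lets us impose
\[
\sum_i s_ix_i+\sum_i\min(x_i,1-x_i)\le t\qquad\text{and}\qquad-\sum_i s_ix_i\le-t.
\]
These bounds hold iff $x\in\{0,1\}^n$ and $\sum_is_ix_i=t$.

In the second part, $\Gamma$ and $-\Gamma$ give equivalent problems, so we may assume that $\Gamma$ is not convex. It then contains a non-constant gadget, and by Lem.~\ref{lem:real} it realises $\sigma x$ for some $\sigma\in\{-1,1\}$. It also realises $\alpha x+\min(x,1-x)$. We impose
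\[
\sum_i s_i\sigma x_i=\sigma t\qquad\text{and}\qquad\sum_i s_i\bigl(\alpha x_i+\min(x_i,1-x_i)\bigr)=\alpha t.
\]
Again the solutions are exactly the $x\in\{0,1\}^n$ with $\sum_is_ix_i=t$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We classified reachability with simple specifications for sums of gadgets from an arbitrary finite set. Unless P equals NP, submodularity is the only source of tractability besides monotonicity and convexity. Submodular networks can have unboundedly many inputs and ReLU nodes and exponentially many local minima. Their minimum can nevertheless be found exactly after polynomially many bisections of input intervals.

Three questions remain. First, the algorithm is polynomial in the bit length of the connecting weights, the biases and the specifications, but its running time depends on the value of the slope bound $\kappa$. This is irrelevant for a fixed set of gadgets. For gadgets that are part of the input, one would like a dependence on $\log\kappa$. Second, the hardness proofs choose the weights and biases of the ports, and prescribing these as well may create further tractable cases. Third, our gadgets are placed side by side. A classification for networks in which gadgets also feed into one another is not covered by our results.

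\begin{thebibliography}{99}

\bibitem{AXK} Amos, B., Xu, L., Kolter, J.Z.: Input convex neural networks. In: ICML (2017)

\bibitem{ALS} Axelrod, B., Liu, Y.P., Sidford, A.: Near-optimal approximate discrete and continuous submodular function minimization. In: SODA (2020)

\bibitem{Bach} Bach, F.: Submodular functions: from discrete to continuous domains. Math. Program. \textbf{175}, 419--459 (2019)

\bibitem{BMV18} Bodirsky, M., Mamino, M., Viola, C.: Submodular functions and valued constraint satisfaction problems over infinite domains. In: CSL (2018)

\bibitem{BMV22} Bodirsky, M., Mamino, M., Viola, C.: Piecewise linear valued CSPs solvable by linear programming relaxation. ACM Trans. Comput. Log. \textbf{23}(1) (2022)

\bibitem{BCCW} Bournez, O., Cohen, J., Cohen, L., Wurm, A.: Fractal gadgets for neural networks: the complexity of the narrow regime. arXiv:2610.06092 (2026)

\bibitem{Bunel} Bunel, R., Turkaslan, I., Torr, P.H.S., Kohli, P., Kumar, M.P.: A unified view of piecewise linear neural network verification. In: NeurIPS (2018)

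\bibitem{CCJK} Cohen, D.A., Cooper, M.C., Jeavons, P.G., Krokhin, A.A.: The complexity of soft constraint satisfaction. Artif. Intell. \textbf{170}(11), 983--1016 (2006)

\bibitem{FGHS} Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. In: ICLR (2026). arXiv:2509.22849

\bibitem{FGS} Froese, V., Grillo, M., Skutella, M.: Complexity of injectivity and verification of ReLU neural networks. In: COLT (2025). arXiv:2405.19805

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HT} Hoppe, B., Tardos, \'E.: The quickest transshipment problem. Math. Oper. Res. \textbf{25}(1), 36--62 (2000)

\bibitem{IFF} Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM \textbf{48}(4), 761--777 (2001)

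\bibitem{Katz} Katz, G., Barrett, C., Dill, D.L., Julian, K., Kochenderfer, M.J.: Reluplex: an efficient SMT solver for verifying deep neural networks. In: CAV (2017)

\bibitem{SL21} S\"alzer, M., Lange, M.: Reachability is NP-complete even for the simplest neural networks. In: Reachability Problems (2021). arXiv:2108.13179

\bibitem{SL22} S\"alzer, M., Lange, M.: Reachability in simple neural networks. Fundam. Inform. \textbf{189}(3--4), 241--259 (2022)

\bibitem{Schaefer} Schaefer, T.J.: The complexity of satisfiability problems. In: STOC (1978)

\bibitem{Schrijver} Schrijver, A.: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory Ser. B \textbf{80}(2), 346--355 (2000)

\bibitem{Sol} Soltanalian, M.: Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375 (2026)

\bibitem{TZ} Thapper, J., \v{Z}ivn\'y, S.: The complexity of finite-valued CSPs. J. ACM \textbf{63}(4) (2016)

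\bibitem{Topkis} Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. \textbf{26}(2), 305--321 (1978)

\bibitem{Wurm} Wurm, A.: Complexity of reachability problems in neural networks. In: Reachability Problems (2023)

\end{thebibliography}
\end{document}
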